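# From Local to Global Fairness in Federated Learning: A Proof in Two Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that treats two groups alike on every client of a federation can still favor one group on the pooled data. Wang, Payani, Lee and Kompella proved that the global bias is at most $\alpha+\beta$, where $\alpha$ bounds the local biases and $\beta$ is their data heterogeneity coefficient. This note gives a simpler proof. One minus the bias is a sum of nonnegative terms, so lowering their weights can only decrease it. After a relabeling, the proof takes one inequality for each hypothesis and gives the stronger bound $(\alpha+\beta)/(1+\beta)$. The same step determines the best possible bound in terms of $\alpha$ and $\beta$.

## 1 Introduction

Federated learning [1] trains a shared model on data that remain with their owners. A client can measure and reduce the model's bias on its own data, but it cannot inspect the pooled population. It therefore matters how much a local fairness guarantee says about global fairness. Without further assumptions it says very little, as Simpson's paradox shows [2].

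Wang, Payani, Lee and Kompella [3] identified a suitable assumption. Their main result on this question, "Near IID, local implies global" [3, Theorem 4.6], bounds the global bias by the largest local bias plus a heterogeneity coefficient. Their proof passes through a hybrid quantity, in which the rates of one group are averaged with the weights of the other. This leaves a signed remainder, which is estimated from above and from below. That argument is already short, and we know of no simpler one in the literature.

This note makes two contributions.

1. We prove the theorem in full generality with no hybrid quantity, remainder or triangle inequality. The proof uses only one side of the heterogeneity condition, and it improves the bound by the factor $1+\beta$.
2. We use the same step to find the exact worst case. The proof of the main theorem does not depend on this part.

## 2 Preliminaries

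### 2.1 Federated learning

There are $K$ clients. Client $k$ holds $n_k$ observations, with empirical distribution $\widehat{\mathcal D}_k$. The pooled distribution is
$$
\widehat{\mathcal D}=\sum_{k=1}^K w_k\widehat{\mathcal D}_k,\qquad w_k=\frac{n_k}{n_1+\dots+n_K}.
$$
One model $f$ is evaluated on all of these distributions. How it was trained plays no role.

### 2.2 Group fairness

Each observation has a sensitive attribute $A\in\{0,1\}$, an outcome $Y\in\{0,1\}$ and a prediction $\widehat Y$ produced by $f$. Statistical parity (SP) compares the frequency of $\widehat Y=1$ in the two groups. Equal opportunity (EOP) [4] makes the same comparison among observations with $Y=1$.

## 3 Problem formulation

Both definitions below come from [3].

**Definition 3.1 (Group-based fairness metrics).** A group-based metric has the form
$$
F(f,\mathcal D)=\left|\frac{a(f,\mathcal D)}{b(f,\mathcal D)}-\frac{c(f,\mathcal D)}{d(f,\mathcal D)}\right|.
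$$
Here $a,b$ are expectations on $\{A=0\}$ and $c,d$ are expectations on $\{A=1\}$. All four quantities and both ratios lie in $[0,1]$. The metric is *proper* if $b$ and $d$ do not depend on $f$.

For SP, take $a=\mathbb P(\widehat Y=1,A=0)$ and $b=\mathbb P(A=0)$, and define $c,d$ likewise with $A=1$. For EOP, intersect each event with $\{Y=1\}$. Both metrics are proper.

Write $a_k,b_k,c_k,d_k$ for the values at $\widehat{\mathcal D}_k$, and $a,b,c,d$ for the values at $\widehat{\mathcal D}$. The local biases are defined only when $b_k,d_k>0$, which we assume throughout. Beyond this, we use only two consequences of the definition:
$$
0\le a_k\le b_k,\quad 0\le c_k\le d_k,\qquad\text{and}\qquad (a,b,c,d)=\sum_k w_k\,(a_k,b_k,c_k,d_k). \tag{1}
$$

**Definition 3.2 (Data heterogeneity).** The heterogeneity coefficient is
$$
\beta=\max_k\left|\frac db\,\frac{b_k}{d_k}-1\right|.
$$

We address two questions.

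1. What is the most direct reason that the local biases and $\beta$ control the global bias?
2. How large can the global bias actually be?

Section 4 answers the first, and Section 5 the second.

## 4 Locally fair training

The following statement contains Theorem 4.6 of [3], which is the bound $\alpha+\beta$ for proper metrics.

**Theorem 4.1 (Local bias controls global bias).** *Let $F$ be a group-based metric, let the heterogeneity coefficient be $\beta$, and let $F(f,\widehat{\mathcal D}_k)\le\alpha$ for every $k$. Then*
$$
F(f,\widehat{\mathcal D})\le\frac{\alpha+\beta}{1+\beta}\le\alpha+\beta .
$$

Appendix A gives the complete proof, directly from (1). Properness serves only to make $\beta$ independent of the model.

To see what the proof does, introduce each client's shares of the two groups and its two rates:
$$
p_k=\frac{w_kb_k}{b},\qquad q_k=\frac{w_kd_k}{d},\qquad x_k=\frac{a_k}{b_k},\qquad y_k=\frac{c_k}{d_k}.
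$$
Then $p$ and $q$ are probability vectors, $\beta=\max_k|p_k/q_k-1|$, and the global rates are $a/b=\sum_kp_kx_k$ and $c/d=\sum_kq_ky_k$. Complementing all rates if necessary, we may take $a/b\ge c/d$. The whole argument is then
$$
1-F(f,\widehat{\mathcal D})
=\sum_k\bigl[p_k(1-x_k)+q_ky_k\bigr]
\ \ge\ \sum_k\frac{p_k}{1+\beta}\,(1-x_k+y_k)
\ \ge\ \frac{1-\alpha}{1+\beta}. \tag{2}
$$
The first inequality holds because both $p_k$ and $q_k$ are at least $p_k/(1+\beta)$. The second is local fairness.

For SP, (2) has a direct meaning. An observer guesses $A=0$ when $\widehat Y=1$, and guesses $A=1$ otherwise. On every client, the observer's two error rates add up to at least $1-\alpha$. Pooling the clients loses at most a factor $1+\beta$ in this guarantee.

**Remark 4.2 (Comparison with the earlier proof).** The proof in [3] has two chains of three inequalities, one chain for each sign. Its most compact form that we know merges them:
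$$
\begin{aligned}
F(f,\widehat{\mathcal D})
&=\Bigl|\sum_kp_k(x_k-y_k)+\sum_k(p_k-q_k)y_k\Bigr|\\
&\le\sum_kp_k|x_k-y_k|+\sum_k|p_k-q_k|\,y_k
\le\alpha+\beta\sum_kq_ky_k\le\alpha+\beta .
\end{aligned}
$$
Even this version inserts the hybrid $\sum_kp_ky_k$ and makes four estimates: the triangle inequality, local fairness, the two-sided heterogeneity bound, and $\sum_kq_ky_k\le1$. Argument (2) uses a relabeling and two termwise estimates, and it needs only $p_k\le(1+\beta)q_k$.

With so short a starting point, the saving in length is modest. What disappears is the error term. As a result, the new bound is below one for every $\beta$ when $\alpha<1$, whereas $\alpha+\beta$ is vacuous once $\beta\ge1-\alpha$.

## 5 Beyond the heterogeneity coefficient

In (2), any common lower bound for $p_k$ and $q_k$ can replace $p_k/(1+\beta)$. The largest one gives the exact answer.

**Theorem 5.1 (Worst case for given group shares).** *Let $F$ be group-based, and put $\alpha_k=F(f,\widehat{\mathcal D}_k)$. Then*
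$$
F(f,\widehat{\mathcal D})\le1-\sum_k\min(p_k,q_k)\,(1-\alpha_k).
$$
*For all positive probability vectors $p,q$ and all $\alpha_1,\dots,\alpha_K\in[0,1]$, some rates $x_k,y_k\in[0,1]$ with $|x_k-y_k|=\alpha_k$ give equality.*

**Corollary 5.2 (Optimal dependence on $\alpha$ and $\beta$).** *Under the hypotheses of Theorem 4.1, with $\alpha\in[0,1]$,*
$$
F(f,\widehat{\mathcal D})\le\alpha+\frac{(1-\alpha)\beta}{\max\{2,\,1+\beta\}}.
$$
*For SP and EOP, and all rational $\alpha\in[0,1]$ and $\beta\ge0$, the right side is the supremum of the global bias over models and finite two-client datasets satisfying these hypotheses.*

Thus Theorem 4.1 is optimal for $\beta\ge1$. For $\beta\le1$, the optimal bound is $\alpha+(1-\alpha)\beta/2$.

The admissions example in [3, Table 2] illustrates the differences. It has $p=(0.9,0.1)$, $q=(0.1,0.9)$, $\alpha=0$ and $\beta=8$, and its global bias is $0.48$.

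| Result | Bound on the global bias |
|---|---|
| [3, Theorem 4.6] | $8$ |
| Theorem 4.1 | $8/9$ |
| Theorem 5.1 | $0.8$ |

The last value is reached when one department accepts everyone and the other accepts no one.

## 6 Past works

The closest work is [3], which supplies the setting, the coefficient $\beta$ and the bound $\alpha+\beta$. The splitting in Remark 4.2, into a rate effect and a composition effect, is of the kind used by Kitagawa [5]. Hamman and Dutta [6] relate local and global fairness through partial information decomposition. S. Wang et al. [7] give an additive total variation bound on fairness violations under noisy group labels. In epidemiology, the Cornfield conditions limit how much association a confounder can create; see Ding and VanderWeele [8].

The ingredients used here are classical. Feldman et al. [9] connected fairness with the error of guessing the sensitive attribute, and del Barrio et al. [10] express the least such error through total variation. Bounding a sum of two testing errors by the mass that two distributions share is Le Cam's standard device [11, Chapter 2]. The inequality in Theorem 5.1 is a form of the usual coupling bound for mixtures, and its analogue for product measures is the tensorization lemma quoted in [12, Section 5.2]. The factor $\beta/\max\{2,1+\beta\}$ is a case of the known bound on total variation under a bounded likelihood ratio; see Binette [13].

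We claim none of these general facts as new. The contribution is to use the testing viewpoint to simplify and sharpen the theorem of [3]. The proofs below invoke none of the cited results.

## 7 Conclusion

The local-to-global fairness theorem follows from lowering the weights in a nonnegative sum. Applying this step to one minus the bias proves the theorem in two inequalities, strengthens it, and identifies the worst cases.

**Limitations.** As in [3], the sensitive attribute is binary and every local bias must be defined. This note does not treat the FedGFT algorithm of [3] or its convergence. Theorem numbers and the comparison of proofs refer to the arXiv version of [3].

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] C. R. Blyth, "On Simpson's paradox and the sure-thing principle," *J. Amer. Statist. Assoc.*, vol. 67, pp. 364–366, 1972.

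[3] G. Wang, A. Payani, M. Lee and R. Kompella, "Mitigating group bias in federated learning: Beyond local fairness," arXiv:2305.09931, 2023. Journal version: *Transactions on Machine Learning Research*, 2024.

[4] M. Hardt, E. Price and N. Srebro, "Equality of opportunity in supervised learning," *NeurIPS*, 2016.

[5] E. M. Kitagawa, "Components of a difference between two rates," *J. Amer. Statist. Assoc.*, vol. 50, pp. 1168–1194, 1955.

[6] F. Hamman and S. Dutta, "Demystifying local and global fairness trade-offs in federated learning using partial information decomposition," *ICLR*, 2024. arXiv:2307.11333.

[7] S. Wang, W. Guo, H. Narasimhan, A. Cotter, M. Gupta and M. I. Jordan, "Robust optimization for fairness with noisy protected groups," *NeurIPS*, 2020. arXiv:2002.09343.

[8] P. Ding and T. J. VanderWeele, "Generalized Cornfield conditions for the risk difference," *Biometrika*, vol. 101, pp. 971–977, 2014.

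[9] M. Feldman, S. A. Friedler, J. Moeller, C. Scheidegger and S. Venkatasubramanian, "Certifying and removing disparate impact," *KDD*, 2015.

[10] E. del Barrio, F. Gamboa, P. Gordaliza and J.-M. Loubes, "Obtaining fairness using optimal transport theory," arXiv:1806.03195, 2018.

[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] A. Kontorovich and A. Brockwell, "A strong law of large numbers for strongly mixing processes," arXiv:0807.4665, 2008.

[13] O. Binette, "A note on reverse Pinsker inequalities," arXiv:1805.05135, 2018.

## Appendix A. Proof for Section 4

**Proof of Theorem 4.1.** Replacing every $(a_k,c_k)$ by $(b_k-a_k,\,d_k-c_k)$ reverses the sign of $a/b-c/d$ and preserves (1), $\beta$ and all the biases. So assume $a/b\ge c/d$.

Definition 3.2 gives $(1+\beta)/d\ge b_k/(b\,d_k)$. Since $b_k-a_k$, $c_k$ and $\beta$ are nonnegative,
$$
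\begin{aligned}
(1+\beta)\bigl(1-F(f,\widehat{\mathcal D})\bigr)
&=(1+\beta)\sum_kw_k\left(\frac{b_k-a_k}{b}+\frac{c_k}{d}\right)\\
&\ge\sum_k\frac{w_kb_k}{b}\left(1-\frac{a_k}{b_k}+\frac{c_k}{d_k}\right)
\ \ge\ 1-\alpha .
\end{aligned}
$$
In the last sum, each bracket is at least $1-\alpha$ and the weights add up to one. Rearranging gives $F(f,\widehat{\mathcal D})\le(\alpha+\beta)/(1+\beta)\le\alpha+\beta$. ∎

## Appendix B. Proofs for Section 5

Throughout, $m_k=\min(p_k,q_k)$.

**Proof of Theorem 5.1.** As in Appendix A, assume $a/b\ge c/d$. Then
$$
1-F(f,\widehat{\mathcal D})=\sum_k\bigl[p_k(1-x_k)+q_ky_k\bigr]\ge\sum_km_k(1-x_k+y_k)\ge\sum_km_k(1-\alpha_k).
$$
For equality, choose
$$
(x_k,y_k)=\begin{cases}(1,\ 1-\alpha_k)&\text{if }p_k\ge q_k,\\ (\alpha_k,\ 0)&\text{if }p_k<q_k.\end{cases}\tag{3}
$$
In both cases $p_k(1-x_k)+q_ky_k=m_k(1-\alpha_k)$. Summing over $k$ gives $a/b-c/d=1-\sum_km_k(1-\alpha_k)$. This number is nonnegative, so it is the global bias. ∎

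**Proof of Corollary 5.2.** *Upper bound.* For $\beta\ge1$, the claim is Theorem 4.1. For $\beta<1$, use $|p_k-q_k|\le\beta q_k$ to get
$$
\sum_km_k=1-\frac12\sum_k|p_k-q_k|\ge1-\frac\beta2 .
$$
Theorem 5.1 then bounds the global bias by $1-(1-\alpha)(1-\beta/2)=\alpha+(1-\alpha)\beta/2$.

*Sharpness.* Take two clients with the rates (3) and $\alpha_1=\alpha_2=\alpha$. The global bias is $1-(1-\alpha)(m_1+m_2)$.

If $\beta<1$, let
$$
p=\Bigl(\frac{1+\beta}2,\ \frac{1-\beta}2\Bigr),\qquad q=\Bigl(\frac12,\ \frac12\Bigr).
$$
The heterogeneity coefficient is $\beta$ and $m_1+m_2=1-\beta/2$, so the bound is attained.

If $\beta\ge1$, take a rational $\varepsilon\in(0,1)$ and let
$$
p=(1-\varepsilon,\ \varepsilon),\qquad q=\Bigl(\frac{1-\varepsilon}{1+\beta},\ \frac{\beta+\varepsilon}{1+\beta}\Bigr).
$$
Here $p_1/q_1=1+\beta$ and $0<p_2/q_2<1$, so the coefficient is again $\beta$. As $\varepsilon\to0$, the sum $m_1+m_2=(1-\varepsilon)/(1+\beta)+\varepsilon$ tends to $1/(1+\beta)$. Hence the global bias tends to the bound.

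*Realization by datasets.* All the numbers above are rational. Choose a positive integer $N$ such that $Np_k$, $Nq_k$, $Np_kx_k$ and $Nq_ky_k$ are integers for $k=1,2$. Give client $k$ exactly $Np_k$ observations with $A=0$ and $Nq_k$ with $A=1$. Let a binary feature equal one on exactly $Np_kx_k$ of the former and $Nq_ky_k$ of the latter, and let $f$ output that feature. Set $Y=1$ on every observation, so that SP and EOP coincide. These datasets have the prescribed shares and rates. ∎
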